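\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{lemma}[assumption]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\title{Certainty Equivalence Beyond Quadratics: Dimension-Free Replanning Bounds for Unconstrained Linear Systems with Convex Polynomial Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

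\begin{abstract}
Replanning on mean forecasts is optimal for linear systems with quadratic costs. We prove an approximate version for every convex polynomial cost that is bounded below. Actions are unrestricted, disturbances and information are exogenous, and forecasts are exact conditional means. Costs are measured above the nominal optimum. For degree $p$ and horizon $T\ge2$, certainty-equivalent replanning is within a factor $C_p(\log T)^{p(p-2)/2}$ of the best closed-loop policy. The constant is independent of dimension, dynamics, cost coefficients and noise law. For sums of Euclidean norms raised to powers in $[2,p]$, the worst-case factor is exactly of order $(\log T)^{p-2}$. The lower bound uses Gaussian noise and dimension growing with $T$. A modified planner, which stores its past revisions and solves one deterministic convex problem per date, achieves a factor $C_p$ at every horizon for all these polynomial costs. Open-loop feedback, which optimizes the expected cost of a fixed action sequence, has no finite factor even for quartic costs and two decisions.
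\end{abstract}

\section{Introduction}
A plan built on mean forecasts omits two facts: disturbances will occur, and the controller will answer them. With linear dynamics and quadratic costs, replanning after each observation repairs both omissions exactly \citep{simon1956,theil1957}. With other costs, the optimal action depends on the distribution of future disturbances and on the feedback that will meet them.

\citet{huh2026} studies how to obtain that feedback cheaply, by correcting a trained actor through rollouts and storing the corrections. The thrust experiment in that paper adds quartic penalties to a linear-Gaussian problem. Replanning a fixed action sequence there comes within $0.5\%$ of a restricted feedback planner, but the true optimum is unavailable, and the nonlinear accuracy theory is local. This raises a global question. Once the cost is a convex polynomial of higher degree, how much can closed-loop planning gain over deterministic replanning?

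Our central result bounds this gain by a function of the degree and the logarithm of the horizon. It covers linear systems with unrestricted actions and exogenous uncertainty. The cost may couple all coordinates and dates. No small-noise, stability, controllability or strong convexity assumption is made. We also show that a logarithmic loss does occur, and that a different deterministic planner removes it. Table~\ref{tab:results} lists the factors.

\begin{table}[ht]
\centering\small
\caption{Worst-case ratio of cost above the nominal optimum to that of the best closed-loop policy, under Assumption~\ref{ass:model}. Constants depend only on $p$. The cost classes are defined in Section~\ref{sec:costs}.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
Controller & Cost & Factor & Result\\
\midrule
Certainty equivalent & polynomial, degree $p$ & $O\bigl((\log T)^{p(p-2)/2}\bigr)$ & Theorem~\ref{thm:poly}\\
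Certainty equivalent & power, order $p$ & $\Theta\bigl((\log T)^{p-2}\bigr)$ & Theorem~\ref{thm:power}\\
Stored revisions & polynomial, degree $p$ & $O(1)$ & Theorem~\ref{thm:stored}\\
Open-loop feedback & quartic, $T=2$ & unbounded & Proposition~\ref{prop:limits}\\
\bottomrule
\end{tabular}
\end{table}

The difficulty is that a general convex polynomial has no coordinates in which scalar martingale inequalities can be applied. We use instead the fact that its Bregman divergence is a nonnegative polynomial in the base point. Estimates along a family of auxiliary martingales can therefore be extrapolated to the process of interest.

Sections~\ref{sec:model}--\ref{sec:guarantees} present the model, the planners and the bounds. Technical Appendices~\ref{app:log} and~\ref{app:sub} contain the two longer lower-bound constructions.

\section{Related work and positioning}
\paragraph{Approximate certainty equivalence.}
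Small-noise expansions go back to \citet{fleming1971}. \citet{messerer2024} prove that nominal model predictive control loses $O(\sigma^4)$ at noise level $\sigma$ for a fixed smooth problem. \citet{bozkurt2026} give additive bounds, in terms of estimation error, for applying an optimal state-feedback policy to a state estimate. These results allow nonlinear dynamics, but their constants depend on the problem. For linear systems, \citet{lin2021} analyze predictive control with exact previews under controllability and strongly convex smooth costs, and \citet{shin2022} analyze stochastic predictive control with quadratic costs. We know of no earlier multiplicative guarantee that is uniform over convex polynomials of a given degree.

\paragraph{Open-loop feedback and closed-loop planning.}
\citet{barshalom1974} separate these policy classes and identify the dual effect. \citet{bertsekas2005} surveys certainty-equivalent, open-loop feedback and rollout control. \citet{maynard2026} study gaps between controllers when observations depend on actions, and \citet{huh2026} exhibits such a gap in docking. Our gaps arise without a dual effect. The conservatism of open-loop prediction is familiar in robust control \citep{scokaert1998}, and Proposition~\ref{prop:limits}(a) is a stochastic instance of it.

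\paragraph{Martingales and orthogonal series.}
The dyadic decompositions below follow the proof of the Rademacher--Menshov inequality. The logarithmic profile in our lower bound adapts Menshov's example for its sharpness; see \citet{kashin1989}. Algebraic proofs of even-moment martingale inequalities appear in \citet{pisier2000}. \citet{foster2017,foster2018} derive online learning algorithms from martingale inequalities, using sums with random signs as memory. Our modified planner follows that design principle, with a potential built directly from the given polynomial.

\section{Linear model and forecasts}\label{sec:model}
Throughout, $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences.

\subsection{Dynamics and information}
Consider
\begin{equation}
X_{t+1}=A_tX_t+B_tu_t+w_{t+1},\qquad O_t=H_tX_t+\nu_t,\qquad t=0,\ldots,T-1,
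\end{equation}
where $u_t$ is chosen after observing $O_0,\ldots,O_t$.

\begin{assumption}[Exogenous uncertainty]\label{ass:model}
The matrices are deterministic and known, and actions are unrestricted. The joint law of $(X_0,w,\nu)$ does not depend on the actions. The vectors $X_0$ and $w_t$ are integrable.
\end{assumption}
The noises may be dependent and non-Gaussian. For $t<T$, let $\F_t$ be generated by the observations up to date $t$ that zero input would have produced. The actual observations differ from these by known functions of past actions, so policies are exactly the $(\F_t)$-adapted action sequences. Let $\F_T$ contain all random variables. We condition on the initial observation, so that $\F_0$ is trivial.

The cost is $J(u)=\E f(z^u)$, where $z^u$ is any fixed affine function of the whole state and action trajectory. Thus
\begin{equation}
z^u=\xi+\sum_{t<T}G_tu_t,\qquad \xi_t=\E[\xi\mid\F_t],\qquad S_t=\sum_{t\le r<T}\operatorname{range}G_r,
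\end{equation}
with $\xi$ exogenous and $G_t$ deterministic. We call $\xi_t$ the forecast. The subspaces $S_0\supseteq\cdots\supseteq S_T=\{0\}$ contain the changes still available at each date. In a linear-Gaussian model, the Kalman filter and smoother supply $\xi_t$.

\subsection{Costs and the nominal plan}\label{sec:costs}
We use two classes.
\begin{itemize}
\item A \emph{polynomial cost of degree $p$}, with $p\ge2$ even, is a convex polynomial of degree at most $p$ that is bounded below.
\item A \emph{power cost of order $p$}, with $p\ge2$ real, is $f(z)=\sum_j|z^j|^{q_j}$, where $z$ is split into finitely many blocks $z^j$ and $2\le q_j\le p$.
\end{itemize}
Weights and linear couplings are absorbed in the definition of $z$. The nonquadratic thrust cost of \citet{huh2026} belongs to both classes with $p=4$.

Along a direction of recession, a polynomial cost is a nonincreasing polynomial that is bounded below, so it is constant. These directions form a subspace, which we project out of $z$. Then $f$ is coercive. It is also strictly convex, because a polynomial that is affine on a segment is affine on the whole line. Power costs have both properties as well.

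The nominal plan $z_0$ minimizes $f$ over $\xi_0+S_0$. Define
\begin{equation}
g(h)=f(z_0+h)-f(z_0)-\ip{\nabla f(z_0)}{h},\qquad
D_x(h)=g(x+h)-g(x)-\ip{\nabla g(x)}{h}.
\end{equation}
The function $g=D_0$ is strictly convex with minimum $g(0)=0$, so it grows at least linearly at infinity. Since $\nabla f(z_0)\perp S_0$, we have $\ip{\nabla f(z_0)}{z^u-z_0}=\ip{\nabla f(z_0)}{\xi-\xi_0}$. Hence every policy has excess cost
\begin{equation}\label{eq:excess}
\cR(u):=J(u)-f(z_0)=\E g(z^u-z_0)\ge0.
\end{equation}
Write $J^\star$ and $\cR^\star$ for the infima over all policies. If $f\ge0$ and $\kappa\ge1$, then $\cR(u)\le\kappa\cR^\star$ implies $J(u)\le\kappa J^\star$. We prove upper bounds for $\cR$ and lower bounds for $J$, which is the stronger form in each case.

\begin{lemma}[Scaling of divergences]\label{lem:scaling}
For either cost class there is $b_p\ge1$, depending only on $p$, such that for all $x,h,h'$ and all real $s$,
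\begin{equation}\label{eq:scaling}
D_x(sh)\le C(s^2+|s|^p)D_x(h),\qquad
D_x(h+h')\le b_p\bigl(D_x(h)+D_x(h')\bigr).
\end{equation}
Moreover $D_x(sh)\ge sD_x(h)$ for $s\ge1$.
\end{lemma}
\begin{proof}
For a polynomial cost, $s\mapsto D_x(sh)$ has degree at most $p$ and no constant or linear term. On $[0,1]$ it lies between $0$ and $D_x(h)$. By equivalence of norms on univariate polynomials of degree at most $p$, its coefficients are bounded by $CD_x(h)$. This gives the first inequality.

For a power cost, the Hessian of $|y|^q$ lies between $q|y|^{q-2}I$ and $q(q-1)|y|^{q-2}I$. Taylor's formula gives, with constants depending only on $p$,
\begin{equation}\label{eq:powerdiv}
D_x(h)\asymp\sum_j\bigl(|z_0^j+x^j|^{q_j-2}|h^j|^2+|h^j|^{q_j}\bigr),
\end{equation}
and the first inequality follows again. Convexity gives $2D_x(h+h')\le D_x(2h)+D_x(2h')$, hence the second inequality, and also gives the last claim.
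\end{proof}

We also use a fact about polynomials $\psi\ge0$ of degree at most $p$. Their differences of order $p+1$ vanish, so for every $K>0$,
\begin{equation}\label{eq:extrap}
\psi(0)=\sum_{i=1}^{p+1}(-1)^{i-1}\binom{p+1}{i}\psi(iK)
\le\frac{a_p}{p+1}\sum_{i=1}^{p+1}\psi(iK),\qquad a_p=(p+1)2^{p+1}.
\end{equation}

\section{Replanning from forecasts}\label{sec:planners}
A planner keeps a full action sequence and executes its current entry. Let $z_0+h_t$ be the forecast of $z$ under the sequence held at date $t$. Only unexecuted actions can be revised, so
\begin{equation}\label{eq:plans}
h_0=0,\qquad h_t=h_{t-1}+\Delta_t,\qquad \Delta_t\in\xi_t-\xi_{t-1}+S_t,\qquad 1\le t\le T.
\end{equation}
Conversely, any adapted sequence satisfying \eqref{eq:plans} defines a policy. Its realized vector is $z_0+h_T$, and its excess cost is $\E g(h_T)$.

\subsection{Certainty equivalence and open-loop feedback}
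The \emph{certainty-equivalent} (CE) planner minimizes $f(z_0+h_t)$ subject to \eqref{eq:plans}. Equivalently, it minimizes $g(h_t)$, because $\nabla f(z_0)\perp S_t$. This is nominal model predictive control with a shrinking horizon.

The \emph{open-loop feedback} (OLF) planner instead minimizes $\E[f(z^u)\mid\F_t]$ over fixed values of the remaining actions. It uses the conditional law of the disturbances, but leaves future responses out of its predictions.

\subsection{Replanning with stored revisions}
For a polynomial cost, put $\theta=1/(2b_p)$ and $K_0=2a_p/\theta$. Let $\sigma$ be uniform on $\{K_0,2K_0,\ldots,(p+1)K_0\}$ and let $\epsilon_1,\epsilon_2,\ldots$ be fair signs. These auxiliary variables are mutually independent and independent of the system. Write $\E'$ for the average over them alone, and set
\begin{equation}
Y_t=\sigma\sum_{r\le t}\epsilon_r\Delta_r,\qquad
\gamma_t=\nabla g(h_{t-1})-\theta\,\E'\nabla g(h_{t-1}+Y_{t-1}).
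\end{equation}
The \emph{stored-revision} (SR) planner chooses
\begin{equation}\label{eq:sr}
\Delta_t=\argmin_{\Delta\in\xi_t-\xi_{t-1}+S_t}
\bigl\{\ip{\gamma_t}{\Delta}+\E'g(Y_{t-1}+\sigma\epsilon_t\Delta)\bigr\}.
\end{equation}
The objective is a convex polynomial of degree at most $p$. It smooths the cost with the planner's own past revisions.

No sampling is needed. For each of the $p+1$ values of $\sigma$, store the polynomial defined by
\[
g_0^\sigma=g,\qquad g_t^\sigma(x)=\tfrac12\bigl[g_{t-1}^\sigma(x+\sigma\Delta_t)+g_{t-1}^\sigma(x-\sigma\Delta_t)\bigr].
\]
These polynomials evaluate all the averages exactly. For fixed $p$, their size is polynomial in $\dim z$. Like CE, the SR planner sees the noise law only through the forecasts.

\section{Guarantees and limits}\label{sec:guarantees}
\subsection{Comparison with an arbitrary policy}
Let $\cL$ be the set of random vectors $X$ with $\E g(X)<\infty$. By Lemma~\ref{lem:scaling} and Jensen's inequality, it is a vector space of integrable vectors that is closed under conditional expectation. Convexity gives $|\ip{\nabla g(X)}{W}|\le g(X+W)+g(X-W)$. Thus $\ip{\nabla g(X)}{W}$ and $D_X(W)$ are integrable for $X,W\in\cL$, and
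\begin{equation}\label{eq:center}
\E[W\mid X]=0\quad\Longrightarrow\quad
\E\ip{\nabla g(X)}{W}=0,\qquad \E D_X(W)=\E g(X+W)-\E g(X).
\end{equation}

\begin{lemma}[Feasible revisions and plan energy]\label{lem:compare}
For either cost class, let $u$ be a policy with finite cost. Put $M_t=\E[z^u\mid\F_t]-\E z^u$ and $d_t=M_t-M_{t-1}$. Then
\begin{equation}\label{eq:feasible}
d_t\in\xi_t-\xi_{t-1}+S_t,\qquad \E g(M_T)\le C\cR(u).
\end{equation}
The CE plans belong to $\cL$. With $F_t=\E g(h_t)$, they satisfy
\begin{equation}\label{eq:energy}
\E D_{h_a}(h_b-h_a)=F_b-F_a\quad(a\le b),\qquad
F_T\le\sum_{t=1}^T\E D_{h_{t-1}}(d_t).
\end{equation}
\end{lemma}
\begin{proof}
The projection of $z^u-\xi$ onto $S_t^\perp$ depends only on $u_0,\ldots,u_{t-1}$. Its conditional expectations at dates $t-1$ and $t$ therefore agree, which proves the inclusion. Write $M_T=(z^u-z_0)-\E(z^u-z_0)$. Then \eqref{eq:scaling}, Jensen's inequality and \eqref{eq:excess} give the bound on $\E g(M_T)$.

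Since $d_t$ is feasible in \eqref{eq:plans}, CE satisfies $g(h_t)\le g(h_{t-1}+d_t)$. Induction gives $h_t\in\cL$, and \eqref{eq:center} gives $F_t-F_{t-1}\le\E D_{h_{t-1}}(d_t)$. Optimality of $h_a$ gives $\nabla g(h_a)\perp S_a$, while $(h_b-h_a)-(M_b-M_a)\in S_a$. Hence
$\E\ip{\nabla g(h_a)}{h_b-h_a}=\E\ip{\nabla g(h_a)}{M_b-M_a}=0$,
which is the identity in \eqref{eq:energy}.
\end{proof}

Our upper bounds are trivial when $\cR^\star=\infty$. Otherwise it suffices to fix a policy of finite cost and bound the planner's excess cost in terms of $\E g(M_T)$.

\subsection{A martingale inequality by extrapolation}
\begin{lemma}[Divergences along another martingale]\label{lem:mart}
Let the cost be polynomial of degree $p$. Let $(Y_t)_{t=0}^n$ and $(Z_t)_{t=0}^n$ be martingales in $\cL$ for any filtration $(\mathcal G_t)$. Suppose $Z_0=0$ and $\E[Y_t-Y_{t-1}\mid\mathcal G_{t-1},Z_t]=0$. Then for every $K\ge1$,
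\begin{equation}\label{eq:mart}
\sum_{t=1}^n\E D_{Y_{t-1}}(Z_t-Z_{t-1})
\le\frac CK\,\E D_{Y_0}(Y_n-Y_0)+CK^{p-1}\E D_{Y_0}(Z_n).
\end{equation}
In particular, for every $\mathcal G_0$-measurable $y\in\cL$,
\begin{equation}\label{eq:frozen}
\sum_{t=1}^n\E D_y(Z_t-Z_{t-1})\le C\,\E D_y(Z_n).
\end{equation}
\end{lemma}
\begin{proof}
Put $N_t^s=Y_t+sZ_t$ and $\psi(s)=\sum_t\E D_{N^s_{t-1}}(Z_t-Z_{t-1})$. Each integrand is a polynomial in $s$ of degree at most $p$. Its values are integrable, so its coefficients are too. Thus $\psi$ is a nonnegative polynomial of degree at most $p$.

For $s\ge1$, apply \eqref{eq:center}, then conditional Jensen, then the last claim of Lemma~\ref{lem:scaling}:
\[
\E D_{Y_0}(N_n^s-Y_0)=\sum_t\E D_{N^s_{t-1}}(N_t^s-N_{t-1}^s)
\ge\sum_t\E D_{N^s_{t-1}}\bigl(s(Z_t-Z_{t-1})\bigr)\ge s\psi(s).
\]
By \eqref{eq:scaling}, the left side is at most $C\E D_{Y_0}(Y_n-Y_0)+Cs^p\E D_{Y_0}(Z_n)$. Insert the resulting bounds at $s=K,\ldots,(p+1)K$ into \eqref{eq:extrap}. This proves \eqref{eq:mart}, whose left side is $\psi(0)$. Taking $Y_t\equiv y$ and $K=1$ gives \eqref{eq:frozen}.
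\end{proof}

The CE plan responds nonlinearly to forecast revisions, so it is generally not a martingale. The next proof applies \eqref{eq:frozen} separately at each time scale.

\subsection{Certainty equivalence for polynomial costs}
\begin{theorem}[Polylogarithmic certainty equivalence]\label{thm:poly}
Under Assumption~\ref{ass:model}, for every polynomial cost of degree $p$ and every $T\ge2$,
\[
\cR(\mathrm{CE})\le C(\log T)^{p(p-2)/2}\,\cR^\star .
\]
\end{theorem}
\begin{proof}
Use the notation of Lemma~\ref{lem:compare}, and put $F=F_T$ and $L=\lceil\log_2T\rceil$. Keep $h_t$ and $M_t$ constant from date $T$ to date $2^L$. For $0\le k\le L$, let $\cD_k$ be the partition of $(0,2^L]$ into intervals of length $2^k$. Fix $\tau\ge1$. For $I=(a,b]$ write $x_I=h_a$ and $W_I=\tau(M_b-M_a)$. For $k\le m$ define
\[
E_{k,m}=\sum_{P\in\cD_m}\ \sum_{I\in\cD_k,\,I\subseteq P}\E D_{x_P}(W_I),
\qquad E=\max_kE_{k,k}<\infty .
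\]

\emph{Extreme scales.} By \eqref{eq:energy} and \eqref{eq:scaling} at the finest scale, and by \eqref{eq:frozen} with $y=0$ and \eqref{eq:scaling} at the coarsest,
\begin{equation}\label{eq:extremes}
F\le C\tau^{-2}E,\qquad E_{k,L}\le C\tau^p\,\E g(M_T).
\end{equation}

\emph{Moving the base point by one scale.} Let $k\le m<L$. For $P\in\cD_{m+1}$, denote its left and right halves by $P^-$ and $P^+$, and put $\delta_P=x_{P^+}-x_P$. Since $x_{P^-}=x_P$,
\[
E_{k,m}-E_{k,m+1}=\Theta(1)-\Theta(0),\qquad
\Theta(s)=\sum_{P\in\cD_{m+1}}\ \sum_{I\in\cD_k,\,I\subseteq P^+}\E D_{x_P+s\delta_P}(W_I).
\]
The function $\Theta$ is a nonnegative polynomial of degree at most $p$. The point $x_P+s\delta_P$ is known at the start of $P^+$. By \eqref{eq:frozen}, the inner sum is at most $C$ times
\begin{align*}
\E D_{x_P+s\delta_P}(W_{P^+})
&=\E D_{x_P}(s\delta_P+W_{P^+})-\E D_{x_P}(s\delta_P)\\
&\le C\,\E D_{x_P}(s\delta_P)+C\,\E D_{x_P}(W_P).
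\end{align*}
The equality uses \eqref{eq:center}. The inequality uses \eqref{eq:scaling}, the relation $W_{P^+}=W_P-W_{P^-}$, and Jensen's inequality $\E D_{x_P}(W_{P^-})\le\E D_{x_P}(W_P)$.

By \eqref{eq:energy}, $\sum_P\E D_{x_P}(\delta_P)\le F$. For any $\bar s\ge1$ it follows that $0\le\Theta\le C(\bar s^pF+E)$ on $[0,\bar s]$. The coefficients of $r\mapsto\Theta(\bar sr)$ obey the same bound, with a larger constant. Therefore
\[
|\Theta(1)-\Theta(0)|\le C_0(\bar s^pF+E)/\bar s,
\]
where $C_0\ge1$ depends only on $p$.

\emph{Closure.} Sum over $m$, maximize over $k$, and use \eqref{eq:extremes}:
\[
E\le C\tau^p\E g(M_T)+C_0L(\bar s^pF+E)/\bar s .
\]
The choice $\bar s=2C_0L$ gives $E\le C\tau^p\E g(M_T)+CL^pF$. By \eqref{eq:extremes}, for some $C_1\ge1$ depending only on $p$,
\[
F\le C\tau^{p-2}\E g(M_T)+C_1L^p\tau^{-2}F .
\]
Take $\tau^2=2C_1L^p$ and apply \eqref{eq:feasible}.
\end{proof}

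\subsection{The sharp rate for power costs}
\begin{theorem}[Exact order of the horizon loss]\label{thm:power}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:model}, for every power cost of order $p$ and every $T\ge2$,
\[
\cR(\mathrm{CE})\le C(\log T)^{p-2}\,\cR^\star .
\]
\item[(b)] For every $p>2$ and all sufficiently large $T$, there is a fully observed, time-invariant, nilpotent system with i.i.d.\ Gaussian noise, and a terminal power cost with exponents $2$ and $p$, such that
\[
J(\mathrm{CE})\ge c(\log T)^{p-2}J^\star,\qquad 0<J^\star<\infty .
\]
Its dimensions depend on $T$. For even $p$, its cost is also a polynomial cost of degree $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (b) is proved in Technical Appendix~\ref{app:log}. For (a), retain $F$ and $L$ from the preceding proof. Put $z_t=z_0+h_t$ and $y_t^j=|z_t^j|^{q_j/2}$. For $q\ge2$ and $r,s\ge0$, convexity of $r\mapsto r^{q/2}$ gives
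\[
(r^{q/2}-s^{q/2})^2\le r^q-s^q-qs^{q-1}(r-s).
\]
Together with Cauchy--Schwarz and \eqref{eq:energy}, this yields $\E\sum_j(y_b^j-y_a^j)^2\le F_b-F_a$. Every interval $(0,t]$ is a disjoint union of at most $L+1$ dyadic intervals, and each of the $L+1$ scales has total expected squared increment at most $F$. Hence $\mu_j=\max_t|y_t^j-y_0^j|^{2/q_j}$ satisfies
\[
\E\sum_j\mu_j^{q_j}\le(L+1)^2F,\qquad |z_t^j|\le|z_0^j|+\mu_j .
\]
Let $V_j^2=\sum_t|d_t^j|^2$. Equations \eqref{eq:energy} and \eqref{eq:powerdiv} give
\[
F\le C\sum_j\E\bigl[|z_0^j|^{q_j-2}V_j^2+\mu_j^{q_j-2}V_j^2+V_j^{q_j}\bigr].
\]
Young's inequality bounds $C\mu_j^{q_j-2}V_j^2$ by $\mu_j^{q_j}/(2(L+1)^2)+C(L+1)^{p-2}V_j^{q_j}$. The first of these terms contributes at most $F/2$ in total.

Finally, $\E V_j^2=\E|M_T^j|^2$. The square-function inequality for Hilbert-valued martingales gives $\E V_j^q\le(q-1)^q\E|M_T^j|^q$ for $q\ge2$ \citep{burkholder1991}. By \eqref{eq:powerdiv} at $x=0$, we conclude that $F\le C(L+1)^{p-2}\E g(M_T)$.
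\end{proof}

For sums of quadratic and fourth-power penalties, the worst-case factor is thus $\Theta(\log^2T)$.

\subsection{Removing the horizon}
\begin{theorem}[A factor depending only on the degree]\label{thm:stored}
Under Assumption~\ref{ass:model}, for every polynomial cost of degree $p$ and every horizon, the planner \eqref{eq:sr} is well defined and
\[
\cR(\mathrm{SR})\le C\,\cR^\star .
\]
\end{theorem}
\begin{proof}
\emph{A pathwise inequality.} Take any vectors $\Delta_1,\ldots,\Delta_t$ and put $N_r=h_r+Y_r$. Then
\[
\E'g(N_r)-\E'g(N_{r-1})=\ip{\E'\nabla g(N_{r-1})}{\Delta_r}+\E'D_{N_{r-1}}\bigl((1+\sigma\epsilon_r)\Delta_r\bigr).
\]
Keeping only the event $\epsilon_r=1$ bounds the last term below by $\frac12K_0\,\E'D_{N_{r-1}}(\Delta_r)$. For fixed signs, $D_{N_{r-1}}(\Delta_r)$ is a nonnegative polynomial in $\sigma$ whose value at zero is $D_{h_{r-1}}(\Delta_r)$. By \eqref{eq:extrap}, the last term is therefore at least $\theta^{-1}D_{h_{r-1}}(\Delta_r)$.

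Substitute this bound into $g(h_t)=\sum_{r\le t}[\ip{\nabla g(h_{r-1})}{\Delta_r}+D_{h_{r-1}}(\Delta_r)]$ to get
\[
g(h_t)\le\sum_{r\le t}\ip{\gamma_r}{\Delta_r}+\theta\,\E'g(h_t+Y_t).
\]
Since $\theta b_p=1/2$, inequality \eqref{eq:scaling} gives
\begin{equation}\label{eq:potential}
U_t:=\sum_{r\le t}\ip{\gamma_r}{\Delta_r}+\E'g(Y_t)\ \ge\ \tfrac12g(h_t)+\tfrac12\E'g(Y_t).
\end{equation}
The planner minimizes $U_t$ over $\Delta_t$. This objective is strictly convex and, by \eqref{eq:potential}, coercive. Its minimizer is unique and depends continuously on the past revisions and the new forecast.

\emph{Comparison.} The revision $d_t$ is feasible, so
\[
U_t-U_{t-1}\le\ip{\gamma_t}{d_t}+\E'D_{Y_{t-1}}(\sigma\epsilon_td_t)
\le\ip{\gamma_t}{d_t}+C\,\E'D_{Y_{t-1}}(d_t).
\]
If the earlier revisions lie in $\cL$, the right side is integrable, and \eqref{eq:potential} gives $\Delta_t\in\cL$. Thus all revisions lie in $\cL$. The vector $\gamma_t$ is a finite linear combination of gradients of $g$ at $\F_{t-1}$-measurable elements of $\cL$. Hence $\E\ip{\gamma_t}{d_t}=0$ by \eqref{eq:center}.

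\emph{Closure.} Let $\mathcal G_t$ be generated by $\F_t$, $\sigma$ and $\epsilon_1,\ldots,\epsilon_t$. The sign $\epsilon_t$ is independent of $(\mathcal G_{t-1},\F_t)$, so Lemma~\ref{lem:mart} applies to $Y$ and $Z=M$. For every $K\ge1$,
\[
\tfrac12\E g(h_T)+\tfrac12\E\E'g(Y_T)\le\E U_T\le\frac CK\,\E\E'g(Y_T)+CK^{p-1}\E g(M_T).
\]
Choose $K$, depending only on $p$, so that $C/K\le1/2$, and apply \eqref{eq:feasible}.
\end{proof}

\subsection{Limits of the guarantees}
\begin{proposition}[Three obstructions]\label{prop:limits}
The following hold within Assumption~\ref{ass:model}.
\begin{enumerate}
\item[(a)] With $T=2$, Gaussian noise and power costs with exponents $2$ and $4$, the ratio $J(\mathrm{OLF})/J^\star$ is unbounded.
\item[(b)] A controller that sees the noise law only through the forecasts cannot guarantee a factor below $2^p/(e(p+1))$ for polynomial costs of degree $p$, even with $T=1$.
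\item[(c)] Let $1<q<2$ and $T\ge2$. There is a problem with Gaussian noise, whose cost is a sum of Euclidean norms raised to the powers $q$ and $2$, with $J(\mathrm{CE})\ge c_qT^{1-q/2}J^\star$ and $0<J^\star<\infty$. Here $c_q>0$ depends only on $q$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $w\sim\N(0,1)$ be revealed at date $1$. For $K\ge1$ put $a=1+u_0$ and $b=Kw+u_1$, and take
\[
f=(a+b)^4+(a-b)^4+Ku_0^2=2a^4+12a^2b^2+2b^4+K(a-1)^2.
\]
The policy $u_0=0$, $u_1=-Kw$ costs $2$. At date $0$, OLF plans $u_1=0$ and solves $8a^3+24K^2a+2K(a-1)=0$. Thus $a\le1/2$, and its cost is at least $K/4$.

(b) Take $f=(w+u_0)^p$. Consider the two laws $w=\pm(B-\E B)$, where $B$ is Bernoulli with mean $1/(p+1)$. They have the same forecast. Their averaged cost is even and convex in $u_0$, so it is at least $\E w^p\ge1/(e(p+1))$. Under either law, centering the two atoms about zero costs $2^{-p}$.

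Part (c) is proved in Technical Appendix~\ref{app:sub}.
\end{proof}

\section{Discussion and conclusion}
For unconstrained linear systems with exogenous uncertainty and convex polynomial costs, mean forecasts are enough to approach the best closed-loop policy within a factor set by the degree. Ordinary CE replanning loses at most a power of $\log T$, and for degree at least four it can lose such a power. OLF can do arbitrarily worse, because it pays to protect against disturbances that later feedback would cancel. The good OLF performance in the thrust experiment of \citet{huh2026} therefore does not extend to all problems of that form.

\paragraph{Scope.}
The exponent of $\log T$ is determined for power costs. For general polynomial costs of degree $p\ge4$, we show only that it lies between $p-2$ and $p(p-2)/2$. The constants are large and have not been optimized, so the bounds do not predict the small gaps seen in short-horizon experiments. The horizon lower bounds use a different system for each $T$. The upper bounds require exact conditional means and exact minimization. They do not cover hard constraints, nonlinear dynamics, model error or active sensing.

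\bigskip
\noindent{\Large\bfseries Technical Appendix}
\appendix

\section{The logarithmic lower bound}\label{app:log}
This section proves Theorem~\ref{thm:power}(b). The CE plan will carry a traveling profile whose peak sits where the new disturbance arrives. The cost is steep at the peak, so CE pays a fixed amount to counter a small disturbance. That response also moves the profile to the next site. The zero policy leaves the profile behind and pays much less.

\subsection{Profile and cost}
Let $N=T-1$, $n=\lfloor N^{1/5}\rfloor$, $\alpha=2/p$, and $\ell(s)=1+\log(n/s)$ for $1\le s\le n$. On the integers define
\[
\phi(i)=\begin{cases}\ell(1+|i|)^\alpha-1,&|i|<n,\\0,&|i|\ge n,\end{cases}
\qquad \Phi=\phi(0),\qquad \rho=\Phi^{1-p/2}.
\]
Take $T$ large enough that $\Phi\ge1$. Then $\rho\le1$, $\rho^2\Phi^{p-2}=1$ and $\rho^{-p}\asymp(\log T)^{p-2}$. Since $(\ell^\alpha)''=\alpha\ell^{\alpha-2}(\ell+\alpha-1)/s^2\ge0$, both $\phi$ and $\phi^{p-1}$ are convex and nonincreasing on the nonnegative integers.

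At date $t\in\{1,\ldots,N\}$, the controller observes $w_t\in\R^k$ and chooses $(u_t,v_t)\in\R\times\R^k$. The $w_t$ are independent and centered. The date-zero action does not enter the cost. In the formulas below, $u_s$ denotes the constant $1$ for $-2n\le s\le0$, and $u_{N+1}=0$, $v_{N+1}=0$. For $-n<i<N+n$, set
\[
x_i=\phi(i)+\sum_{r=1}^Nu_r\bigl[\phi(i-r)-\phi(i-r+1)\bigr],\qquad
y_i=\begin{cases}\rho,&i\le0,\\ \rho\,[\Lambda w_i-(\Lambda-1)v_i],&1\le i\le N,\\ 0,&i>N.\end{cases}
\]
The cost is
\begin{equation}\label{eq:wavecost}
f=\frac1p\sum_i\bigl(x_i^2+|y_i|^2\bigr)^{p/2}
+\frac1p\sum_{t=1}^{N+1}\bigl((2u_{t-1}-u_t)^2+\beta^2|v_t|^2\bigr)^{p/2}
+\frac12\sum_{r,s=-2n}^NQ(r-s)u_ru_s .
\end{equation}
The number $\beta>0$ will depend only on $p$. Put
\begin{equation}\label{eq:Lambda}
\Gamma=(1+\beta^2)^{p/2-1},\qquad
\Lambda=1+\frac{\beta^2\Gamma}{\rho^2(\Phi^2+\rho^2)^{p/2-1}}\le1+\beta^2\Gamma .
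\end{equation}
To define the even kernel $Q$, let
\[
\lambda(i)=\phi(i)\bigl(\phi(i)^2+\rho^2\one_{i\le0}\bigr)^{p/2-1},\qquad
\Omega(j)=\sum_i\lambda(i)\phi(i-j),
\]
and, for $j\ge0$,
\begin{equation}\label{eq:kernel}
\chi(j)=\Omega(j)-\Omega(j-1)+(2^p-\Gamma)\one_{j=0}-2^{p-1}\one_{j=1},\qquad
Q(\pm j)=\chi(j+1)-\chi(j).
\end{equation}
Both $\chi(j)$ and $Q(j)$ vanish for $j\ge2n$.

A shift register holding the last $T$ actions and disturbances makes \eqref{eq:wavecost} a terminal cost. That system is fully observed, time invariant and nilpotent.

\subsection{Convexity with a bounded coefficient}
\begin{lemma}[Positive kernel]\label{lem:kernel}
One can choose $\beta$, depending only on $p$, so that $\widehat Q(\omega)=\sum_jQ(j)e^{\mathrm ij\omega}\ge0$ for all $\omega$.
\end{lemma}
\begin{proof}
Write $\lambda=\phi^{p-1}+\eta$. Split $Q=Q_1+Q_2+Q_3$ into the contributions of $\phi^{p-1}$, of $\eta$, and of the two indicator terms in \eqref{eq:kernel}.

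\emph{The even part.} The convolution $\phi^{p-1}*\phi$ is even, so $Q_1$ is its second difference on all integers. Thus
$\widehat Q_1=-4\sin^2(\omega/2)\,\widehat\phi\,\widehat{\phi^{p-1}}$.

Let $\psi$ be either $\phi$ or $\phi^{p-1}$. The differences $e_j^\psi=\psi(j-1)-\psi(j)$, $j\ge1$, are nonnegative and nonincreasing. Expanding $\psi=\sum_je_j^\psi\one_{|i|<j}$ gives
\[
\sin(\omega/2)\,\widehat\psi(\omega)=\sum_{j\ge1}e_j^\psi\sin\bigl((j-\tfrac12)\omega\bigr).
\]
For $0<\omega\le\pi$, put $m=\lceil1/\omega\rceil$. The terms with $j\le m$ contribute at most $\omega\sum_{j\le m}je_j^\psi$ in absolute value. Abel summation bounds the rest by $e_m^\psi/\sin(\omega/2)\le\pi me_m^\psi$. By monotonicity, and since $e_j^\psi=0$ for $j\ge n$,
\begin{equation}\label{eq:abel}
|\sin(\omega/2)\,\widehat\psi(\omega)|\le\frac{11}{m'}\sum_{j\le m'}je_j^\psi,\qquad m'=\min\{m,n\}.
\end{equation}
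For $j\le n$, convexity gives
\[
je_j^\phi\le\ell(j)^{\alpha-1},\qquad
je_j^{\phi^{p-1}}\le(p-1)\phi(j-1)^{p-2}\,je_j^\phi\le(p-1)\ell(j)^{1-\alpha}.
\]
The average of the first bound over $j\le m'$ is at most $\ell(m')^{\alpha-1}$. The average of $\ell(j)$ is at most $\ell(m')+1$. By Jensen's inequality, the average of the second bound is at most $2(p-1)\ell(m')^{1-\alpha}$. The powers of $\ell(m')$ cancel in the product, so \eqref{eq:abel} gives $|\widehat Q_1|\le C$.

\emph{The one-sided part.} The sequence $\eta$ is nonnegative and vanishes on positive integers. Write $e_j=e_j^\phi$. For $j\ge0$,
\[
Q_2(j)=\sum_{i\ge0}\eta(-i)\,\phi''(i+j),
\]
where the second differences are $\phi''(0)=-2e_1$ and $\phi''(i)=e_i-e_{i+1}\ge0$ for $i\ge1$. Put $\Sigma=\sum_{i\ge0}\eta(-i)e_{i+1}$. Then $\sum_{j\ge1}|Q_2(j)|=\Sigma$ and $Q_2(0)\ge-2\Sigma$, so $\widehat Q_2\ge-4\Sigma$.

The inequality $1-r^{p/2-1}\le p(1-r)$ on $[0,1]$ gives
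$\eta(-i)\le p\rho^2(\phi(i)^2+\rho^2)^{(p-3)/2}$.
For $p\ge3$, using $\sum_ie_{i+1}=\Phi$, we obtain $\Sigma\le C\rho^2\Phi^{p-2}=C$. For $2<p<3$, comparison with a lower Riemann sum gives
$\Sigma\le p\rho^2\int_0^\Phi s^{p-3}\,ds=p/(p-2)$.

\emph{The diagonal.} We have $Q_3(0)=\Gamma-3\cdot2^{p-1}$ and $Q_3(\pm1)=2^{p-1}$, and the other entries vanish. Altogether $\widehat Q\ge\Gamma-C$, where $C$ does not depend on $\beta$ or $n$. Choose $\beta$ so that $\Gamma\ge C$.
\end{proof}

The last sum in \eqref{eq:wavecost} is therefore the squared norm of an affine function of the actions, and $f$ is a power cost. The middle sum makes $f$ strictly convex and coercive in the actions. Each CE plan is thus the unique solution of its stationarity equations.

\subsection{The replanned trajectory and its cost}
First suppose $|w_r|=1$ for all $r$. We claim that the date-$t$ CE plan is
\[
(u_r,v_r)=(1,w_r)\quad(1\le r\le t),\qquad (u_r,v_r)=(0,0)\quad(r>t).
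\]
By induction it agrees with the executed actions, so only stationarity in the remaining actions needs checking. With future disturbances replaced by zero, the plan has $x_i=\phi(i-t)$ and $|y_i|=\rho\one_{i\le t}$.

The derivative in $v_r$ vanishes for $r>t$. The derivative in $v_t$ is
\[
\bigl[-(\Lambda-1)\rho^2(\Phi^2+\rho^2)^{p/2-1}+\beta^2\Gamma\bigr]w_t,
\]
which vanishes by \eqref{eq:Lambda}. Now consider $u_r$ with $j=r-t\ge0$. The first sum in \eqref{eq:wavecost} contributes $\Omega(j)-\Omega(j-1)$ to the derivative. The second contributes $(2^p-\Gamma)\one_{j=0}-2^{p-1}\one_{j=1}$. These add to $\chi(j)$. The third contributes
\[
\sum_{s=-2n}^tQ(r-s)=\sum_{i\ge j}Q(i)=-\chi(j).
\]
This proves the claim. At the final date, the middle sum in \eqref{eq:wavecost} is at least $N/p$.

\paragraph{Gaussian noise.}
Let $w_t\sim\N(0,I_k/k)$. Solve the scalar problem, with $k=1$, for the inputs $|w_1|,\ldots,|w_N|$. In each scalar plan, the future $v_r$ vanish by symmetry and uniqueness. Multiplying each $v_t$ by $w_t/|w_t|$ therefore gives a solution of the vector stationarity equations.

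The realized CE cost is thus a nonnegative continuous function of $(|w_1|,\ldots,|w_N|)$ that does not depend on $k$. As $k\to\infty$, these norms tend to one in probability. By Fatou's lemma, $J(\mathrm{CE})\ge N/(2p)$ for some finite $k$.

\paragraph{Comparison.}
Use zero actions at dates $1,\ldots,N$. Then $x_i=\phi(i)$, and $y_i=\rho\Lambda w_i$ for $1\le i\le N$. We have $\E|w_i|^p\le C$ uniformly in $k$, and $\Lambda\le C$. Also $\Phi^p\le(1+\log n)^2\le Cn$ and $\max_j|Q(j)|\le Cn\Phi^p\le Cn^2$. Since $N\ge n^5$,
\[
J^\star\le C(n^4+N\rho^p)\le CN(\log T)^{-(p-2)} .
\]
The constant entry $y_0=\rho$ ensures $J^\star>0$. This proves Theorem~\ref{thm:power}(b).\qed

\section{Subquadratic penalties}\label{app:sub}
This section proves Proposition~\ref{prop:limits}(c). Let $N=T-1$. The controller sees $w_t\in\R^k$ and chooses $v_t\in\R^k$ at date $t$, for $1\le t\le N$. It chooses $u_t\in\R^k$ one date later, for $1\le t<N$. Put $u_N=v_{N+1}=0$, and read $|v_0+2u_0|$ as the constant $3$. Define $\beta>0$ by $(9+\beta^2)^{q/2-1}=1/12$, put $\Lambda=4+\beta^2/12$, and take
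\[
f=\frac1q\Bigl(\sum_{t=1}^N|\Lambda w_t-(\Lambda-1)v_t-u_t|^2\Bigr)^{q/2}
+\frac1q\sum_{t=0}^N\bigl(|v_t+2u_t|^2+\beta^2|v_{t+1}|^2\bigr)^{q/2}
+\sum_{t=1}^N|v_t-\tfrac12u_t|^2 .
\]
This function is strictly convex and coercive in the actions.

Suppose $|w_r|=1$ for all $r$. At date $t\ge1$, consider the plan with $v_r=w_r$ for $r\le t$, $u_r=w_r$ for $r<t$, and all other actions zero. Only the $t$th entry of the first norm is nonzero, and it equals $w_t$. Whenever the variable in question is a free action, the three sums give
\[
\partial_{u_{t-1}}f=(0+\tfrac12-\tfrac12)w_{t-1},\quad
\partial_{v_t}f=\bigl(-(\Lambda-1)+(1+\tfrac{\beta^2}{12})+2\bigr)w_t,\quad
\partial_{u_t}f=(-1+2-1)w_t .
\]
These vanish, as do the derivatives with later indices. Hence this is the CE plan, and the last sum is at least $N/4$ at the final date.

For $w_t\sim\N(0,I_k/k)$, the Gaussian argument of Technical Appendix~\ref{app:log} applies with both $u_t$ and $v_t$ aligned with $w_t$. It gives $J(\mathrm{CE})\ge N/8$ for large $k$. By Jensen's inequality, zero actions cost at most $(\Lambda^qN^{q/2}+3^q)/q$. Every policy costs at least $3^q/q$, so $J^\star>0$, and the claim follows.\qed

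\end{document}
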